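# Limited Price Updates in Non-Degenerate Online Resource Allocation: A Log-Squared Threshold for a Constant Optimality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how often a policy for online resource allocation must change its bid prices to stay close to the optimal online policy. Chen and Zhang (2026) showed that the dynamic fluid policy, which re-solves in each of the $n$ periods, has a bounded optimality gap. We work under their non-degeneracy conditions, with all resources binding, a negative definite fluid Hessian, and nondeterministic consumption. On every such instance, the smallest gap attainable with $N$ changes of the decision rule is
$$\Psi(n,N)=(N+2)\big(n^{1/(N+2)}-1\big)-\log n,$$
up to constant factors and an additive constant. The lower bound allows arbitrary decision rules and adaptively timed changes. Hence order $\log^2 n$ updates are necessary and sufficient for a bounded gap. We also find leading constants when $N=o(\log^2 n)$. With update dates fixed in advance and $N\to\infty$, the gap is asymptotic to $\Gamma\Psi(n,N)$, where $\Gamma$ is the logarithmic correction coefficient of Chen and Zhang. With adaptive timing and $N/\log n\to\infty$, it is asymptotic to $\Lambda\log^2 n/N$ for an explicit $\Lambda$.

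*Subject classifications:* Online resource allocation, bid prices, infrequent re-solving, lower bounds, optimality gap.

## 1 Introduction

In this paper, we consider a decision maker who allocates $m$ resources to $n$ independent and identically distributed opportunities and can revise her decision rule only a limited number of times. The standard rule is a vector of bid prices, which selects the action with the highest reward net of resource costs. Every revision has to be communicated and implemented, so it is useful to know how many revisions are needed.

Chen and Zhang (2026) analyze the *dynamic fluid policy*, which recomputes the bid prices from the fluid relaxation in every period. Under non-degeneracy conditions, they prove that this policy and the optimal online policy both earn $n\phi-\Gamma\log n+O(1)$, where $\phi$ is the fluid value per period. The dynamic fluid policy is therefore within a constant of optimal. Our question is how far its $n-1$ updates can be reduced before this guarantee is lost.

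We answer the question under their conditions when all resources bind, the fluid Hessian is negative definite, and consumption is not deterministic. For every $n$ and $N$, one plus the smallest gap with $N$ updates has the order of $1+\Psi(n,N)$ (Theorem 4.1). This gives the following thresholds.

| Gap to the optimal online policy | Updates necessary and sufficient |
|---|---|
| $O(n^{1/(j+2)})$, for a fixed integer $j\ge0$ | $j$ |
| $O(\log n)$ | $\Omega(\log n)$ |
| $o(\log n)$ | $N/\log n\to\infty$ |
| $O(1)$ | $\Omega(\log^2 n)$ |

The lower bound holds on each instance satisfying the conditions. It covers policies that observe the entire past, use rules other than bid prices, choose their update times adaptively, and meet the budget only in expectation. The last threshold becomes visible only with the benchmark of Chen and Zhang: relative to the fluid value, all budgets with $N/\log n\to\infty$ have the same leading loss $\Gamma\log n$.

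Theorem 4.2 gives leading constants. For $\log n\ll N\ll\log^2n$, the best calendar of update dates loses about $\Gamma\log^2n/(2N)$, and the best adaptive timing loses about $\Lambda\log^2n/N$. The ratio of these losses lies between $1+2/m$ and $3$.

The proofs first show that the gap of any policy is governed by its accumulated loss in dual-price score. While a rule is held fixed, the difference between the inventory and the rule's planned consumption is a random walk, and the score loss is approximately quadratic in this walk. An anti-concentration argument bounds the loss from below when updates are rare. A bounded potential function does so when they are frequent.

Section 2 gives the model and Section 3 the assumptions. Section 4 states the results, and Section 5 applies them. Section 6 reduces the theorems to five propositions, which are proved in the appendices. Section 7 concludes.

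### 1.1 Related Literature

**Comparison with the Optimal Online Policy** Lueker (1998) and Bray (2025) establish logarithmic losses relative to the offline optimum when rewards are continuously distributed. Constant gaps relative to the optimal online policy are due to Wang and Wang (2022) for pricing and to Chen and Zhang (2026) for the present model. Both re-solve in every period. Our Proposition 6.1 adapts the argument in Appendix C of Chen and Zhang into a two-sided estimate for arbitrary policies.

**Infrequent Re-Solving and Limited Switching** For price-based revenue management, Jasin (2014) and Chen et al. (2016) show that a logarithmic loss relative to the fluid value survives infrequent adjustments. Geometric calendars come from this literature. With finitely many request types, constant regret needs only $O(\log n)$ or $O(\log\log n)$ LP solves (Jasin and Kumar 2012, Bumpensanti and Wang 2020, Li et al. 2024). The fluid value is then piecewise linear, whereas our lower bounds come from its curvature. Simchi-Levi et al. (2019) study switching budgets over a finite set of actions, and Perez-Salazar et al. (2022) study single-item selection with few thresholds. We know of no earlier lower bound on the number of updates needed for a bounded gap in the present model.

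**Event-Triggered Control** The factor $3$ between scheduled and triggered interventions for a scalar Brownian motion is due to Åström and Bernhardsson (2002). The ellipsoidal trigger, its matrix equation, and the quartic potential that we use come from the analysis of fixed transaction costs (Atkinson and Wilmott 1995, Altarovici et al. 2015; see also Gobet and Landon 2014). We adapt these tools to a discrete problem with hard capacity constraints and a hard update budget. In sequential Bayesian decision making without inventories, Nguyen (2026) obtains an analogous trade-off, in which an excess loss of order $G$ requires order $\log^2T/G$ revisions.

### 1.2 Notation and Terminology

Logarithms are natural, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|y\|_Q^2=y^{\mathrm T}Qy$. We write $h\vee\tau=\max\{h,\tau\}$, and $a_n\sim b_n$ when $a_n/b_n\to1$. The positive constants $c$ and $C$ may change from line to line. They depend on the instance, but not on $n$, $N$, or the policy.

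## 2 Problem Formulation and Update Budgets

### 2.1 The Online Resource Allocation Problem

We count time backward, so period $h\in\{n,\dots,1\}$ has $h$ periods remaining. The inventory at its start is $c_h\in\mathbb R_+^m$, and $x_h=c_h/h$. Initially $c_n=n\rho$ for a fixed $\rho\in(0,\infty)^m$.

In period $h$, the decision maker observes an independent copy $\theta_h$ of $\theta=(R_a,B_a)_{a\in\mathcal A}$, where $\mathcal A$ is finite. She chooses an action $a$ with $B_a\le c_h$, earns $R_a$, and consumes $B_a$. Action $0$ has $R_0=0$ and $B_0=0$. The distribution of $\theta$ is known. We write $V_n^\pi$ for the expected reward of a non-anticipating policy $\pi$, and $V_n^{\rm OPT}$ for the supremum over such policies.

**Assumption 2.1.** *There are constants $\bar r,\bar b$ such that $\mathbb E[\max_aR_a]\le\bar r$ and, almost surely, $B_a\in[0,\bar b]^m$ for all $a$.*

### 2.2 Decision Rules and the Fluid Relaxation

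A *rule* is a measurable map $f$ from opportunities to actions. To include randomized rules, we append an independent uniform variable to $\theta$. Write $R_f$ and $B_f$ for the reward and consumption under $f$, and $\Sigma_f=\operatorname{Cov}(B_f)$. The fluid value is
$$\phi(x)=\sup\{\mathbb ER_f:\ \mathbb EB_f\le x\}.$$
It is concave and takes values in $[0,\bar r]$. Starting from period $h$, no policy earns more than $h\phi(x_h)$ in expectation.

### 2.3 Policies with an Update Budget

A policy posts a rule before period $n$. Before any later period it may replace the posted rule, using all past observations and private randomization. Each replacement is an *update*, and $K$ denotes their number. If every coordinate of $c_h$ is at least $\bar b$, the policy must follow the posted rule. Otherwise it may take any feasible action. Every non-anticipating policy has this form with $K\le n-1$.

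A *bid-price policy* posts vectors $\lambda\ge0$ and always takes a feasible action maximizing $R_a-\lambda^{\mathrm T}B_a$, with ties broken by smallest index. Its rewards are nonnegative.

For an integer $N\ge0$, let $\Pi_N$ be the set of policies with $K\le N$ almost surely. Let $\Pi_N^{\rm cal}\subseteq\Pi_N$ contain those that update only on a *calendar* of at most $N$ deterministic periods. Define
$$G_n(N)=V_n^{\rm OPT}-\sup_{\pi\in\Pi_N}V_n^\pi,\qquad G_n^{\rm cal}(N)=V_n^{\rm OPT}-\sup_{\pi\in\Pi^{\rm cal}_N}V_n^\pi .$$
The budget counts changes of the rule, however they are computed. A price adjusted in every period by a simple formula uses $n-1$ updates.

## 3 The Non-Degeneracy Conditions

Let $\mathcal U\subseteq(0,\infty)^m$ be an open neighborhood of $\rho$. The first three assumptions are those of Chen and Zhang (2026) with all resources binding, after shrinking $\mathcal U$ to make the constants uniform.

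**Assumption 3.1** (Local Smoothness). The Hessian $\nabla^2\phi$ exists and is $\alpha$-Hölder continuous on $\mathcal U$ for some $\alpha\in(0,1]$.

For $x\in\mathcal U$, the fluid problem then has the unique dual solution $\nabla\phi(x)$. Define the *score* $S_a(x)=R_a-\nabla\phi(x)^{\mathrm T}B_a$. The *fluid rule* $f_x$ selects the action of highest score, with ties broken by smallest index.

**Assumption 3.2** (Binding Resources). For every $x\in\mathcal U$, $\mathbb EB_{f_x}=x$.

Duality then gives $\mathbb ER_{f_x}=\phi(x)$ (Chen and Zhang 2026, Lemmas 3.1 and 3.2).

**Assumption 3.3** (Margin). Let $d_a=\|B_{f_x}-B_a\|_1$. There are $\beta,\eta_0>0$ and $C$ such that, for $x\in\mathcal U$ and $0\le\eta\le\eta_0$,
$$\mathbb E\Big[\max_a d_a\,\mathbb 1\{S_{f_x}(x)-S_a(x)\le\eta d_a\}\Big]\le C\eta^\beta .$$

We add one condition. Let $Q=-\nabla^2\phi(\rho)$ and $\Sigma=\Sigma_{f_\rho}$.

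**Assumption 3.4** (Curvature and Noise). The matrix $Q$ is positive definite, and $\Sigma\neq0$.

The logarithmic correction coefficient $\Gamma=\frac12\operatorname{tr}(Q\Sigma)$ is then positive.

## 4 The Main Results

For $n\ge2$, put
$$v=\frac{\log n}{N+2},\qquad \kappa=e^v,\qquad \omega(v)=e^v-1-v,\qquad \Psi=\Psi(n,N)=(N+2)\,\omega(v).$$
Always $\log^2n/(2N+4)\le\Psi\le(N+2)\kappa$. The lower estimate gives the order of $\Psi$ when $v$ is bounded above, and the upper estimate does so when $v$ is bounded away from zero.

**Theorem 4.1** (Gap for Every Update Budget). *Suppose Assumptions 2.1 and 3.1–3.4 hold. There are $c,C>0$ such that, for all $n\ge2$ and $N\ge0$,*
$$c\,(1+\Psi)\ \le\ 1+G_n(N)\ \le\ 1+G_n^{\rm cal}(N)\ \le\ C\,(1+\Psi).$$
*Moreover, $1+V_n^{\rm OPT}-V_n^\pi\ge c(1+\Psi)$ for every policy with $\mathbb EK\le N$.*

The table in Section 1 follows from the formula for $\Psi$. In particular, $G_n(N)$ is bounded if and only if $N=\Omega(\log^2n)$.

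To state the leading constants, let $\tilde Q=Q/2$ and write $\tilde Q^{1/2}\Sigma\tilde Q^{1/2}=P\operatorname{diag}(\nu_i)P^{\mathrm T}$ with $P$ orthogonal. Then $\nu_i\ge0$ and $\sum_i\nu_i=\Gamma$. Let $\Lambda$ be the unique positive solution of
$$\sum_{i=1}^m\sqrt{1+4\nu_i/\Lambda}=m+4. \tag{1}$$

**Theorem 4.2** (Leading Constants). *Suppose Assumptions 2.1 and 3.1–3.4 hold. Let $n\to\infty$ with $N=o(\log^2n)$.*

1. *If $N\to\infty$, then $G_n^{\rm cal}(N)\sim\Gamma\,\Psi(n,N)$.*
2. *If $N/\log n\to\infty$, then $G_n(N)\sim\Lambda\log^2n/N$.*

Set $t=\sqrt\Lambda$ and $\mu_i=1/(t+\sqrt{t^2+4\nu_i})$, and define the positive definite matrix $M=\tilde Q^{1/2}P\operatorname{diag}(\mu_i)P^{\mathrm T}\tilde Q^{1/2}$. We have $2t\mu_i+4\nu_i\mu_i^2=1$, and (1) says that $\sum_i\nu_i\mu_i=t$. Therefore
$$\operatorname{tr}(M\Sigma)=t,\qquad 2tM+4M\Sigma M=\tfrac12Q. \tag{2}$$
It also follows that $\Gamma=2t^2+4\sum_i(\nu_i\mu_i)^2$, and hence
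$$\frac\Gamma6\le\Lambda\le\frac{m}{m+2}\cdot\frac\Gamma2 .$$
In the regime of part 2, $\Psi\sim\log^2n/(2N)$. Adaptive timing thus divides the gap by a factor between $1+2/m$ and $3$.

Two bid-price policies give the upper bounds. To *re-solve* in period $h$ means to post $\nabla\phi(x_h)$ if $x_h\in\mathcal U$, and any nonnegative price vector otherwise. Both policies start from $\nabla\phi(\rho)$.

- The **geometric policy** re-solves in the periods $\lfloor\kappa^{N+2-j}\rfloor$, $j=1,\dots,N$.
- The **triggered policy** has a parameter $\delta\in(0,1/4)$. Let $w=t\log n/((1-2\delta)N)$ and $N_1=\lceil(1-\delta)N\rceil$, and let $u$ be the normalized inventory at the last re-solve. The policy re-solves whenever $h\,(x_h-u)^{\mathrm T}M(x_h-u)\ge w$. After its $N_1$-th update, it re-solves only on the geometric calendar for horizon $n$ and budget $N-N_1$.

## 5 Applications

Chen and Zhang (2026, Appendix E) verify Assumptions 2.1 and 3.1–3.3 for the three models below, with all resources binding. It remains to check Assumption 3.4.

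In an accept-or-reject problem, $\Sigma\ne0$ is automatic. Otherwise every request would be accepted and would consume exactly $\rho$. No rule could then consume more than $\rho$, contradicting Assumption 3.2 at nearby $x>\rho$.

### 5.1 The Uniform Multisecretary Model

Here $\rho\in(0,1)$, $Q=1$, and $\Sigma=\rho(1-\rho)$. A bounded gap requires order $\log^2n$ changes of the acceptance threshold. For $\log n\ll N\ll\log^2n$,
$$G_n^{\rm cal}(N)\sim\frac{\rho(1-\rho)\log^2n}{4N},\qquad G_n(N)\sim\frac{\rho(1-\rho)\log^2n}{12N}.$$

### 5.2 The Stochastic Knapsack Problem of Lueker (1998)

Under Lueker's Conditions 1 and 2, $Q=1/\alpha_0>0$ in his notation. Both theorems apply, with $\Gamma=\sigma_0^2/(2\alpha_0)$ and $\Lambda=\Gamma/6$.

### 5.3 The Online Linear Programming Problem of Bray (2025)

Under Bray's assumptions, $Q$ is the inverse of the positive definite Hessian of the dual objective. If $\nabla^2\phi$ is also locally Hölder continuous, both theorems apply. Since the offline optimum lies between $V_n^{\rm OPT}$ and $n\phi(\rho)$, Bray's $O(\log n)$ regret is attainable if and only if $N=\Omega(\log n)$.

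## 6 Proof of Theorems 4.1 and 4.2

Assumptions 2.1 and 3.1–3.4 are in force from now on. We consider only policies of finite value.

### 6.1 The Gap as an Accumulated Score Loss

Appendix A fixes a small radius $r$ and an integer $n_0\ge2$. Horizons $n\le n_0$ are absorbed in the constants, so let $n>n_0$. Let $\tau$ be the largest $h\le n$ such that $\|x_h-\rho\|\ge r$ or $h=n_0$. We call period $h$ *active* if $h>\tau$. In an active period, every action is feasible.

The *score loss* of a rule $f$ at $x$ is $\mathbb E[S_{f_x}(x)-S_f(x)]\ge0$. Let $\ell_h$ be the score loss at $x_h$ of the rule posted in period $h$, and define
$$q=\mathbb E\sum_{h>\tau}\ell_h,\qquad \gamma=\min\Big\{\frac\alpha2,\frac\beta{1+\beta}\Big\}\in(0,\tfrac12].$$

**Proposition 6.1** (Loss Formula). *For every policy,*
$$V_n^{\rm OPT}-V_n^\pi=q+T+O\big((1+q)^\gamma\big),$$
*where $T\ge0$. For bid-price policies, $T\le\bar r\,\mathbb E\tau$.*

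The following heuristic, which the proofs do not use, explains the form of $\Psi$. If the last re-solve was in period $\sigma$, then $\mathbb E\ell_h\approx\Gamma(\sigma-h)/h^2$. Holding a price from $\sigma$ until $\sigma/\kappa$ therefore costs about $\Gamma\omega(v)$. With $N+1$ prices, the policy reaches period $\kappa$, and the remaining periods cost $O(\kappa)$.

### 6.2 Lower Bounds on the Score Loss

The following propositions are proved in Appendix B.

**Proposition 6.2** (Rare Updates). *If $\mathbb EK\le N$, then $2+q/(N+2)\ge c\kappa$.*

**Proposition 6.3** (Frequent Updates). *For each $b>0$ there is $C_b$ such that, if $\mathbb EK\le N$ and $\log n\le b(N+1)$, then*
$$q+C_b(1+q)^\gamma\ge\frac{\Lambda\log^2n}{N+1}.$$

**Proposition 6.4** (Calendars). *If $N\to\infty$ and $N=o(\log^2n)$, then $q\ge(1-o(1))\Gamma\Psi$ uniformly over $\Pi_N^{\rm cal}$.*

### 6.3 Performance of the Two Policies

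The next proposition is proved in Appendix C.

**Proposition 6.5** (Upper Bounds).

1. *The geometric policy satisfies $q+\mathbb E\tau\le C(1+\Psi)$. If $N\to\infty$ and $N=o(\log^2n)$, it satisfies $q\le(1+o(1))\Gamma\Psi$ and $\mathbb E\tau=o(\Psi)$.*
2. *If $N/\log n\to\infty$ and $N=o(\log^2n)$, the triggered policy with fixed $\delta$ satisfies $q\le(1+o(1))\Lambda\log^2n/((1-2\delta)N)$ and $\mathbb E\tau=O(1)$.*

### 6.4 Completion of the Proof

The gap is nonnegative and $\gamma<1$, so Proposition 6.1 gives $1+V_n^{\rm OPT}-V_n^\pi\ge c(1+q)$.

If $\kappa$ exceeds a sufficiently large constant, Proposition 6.2 gives $q\ge c(N+2)\kappa\ge c\Psi$. Otherwise $v$ is bounded, so $\Psi\le C\log^2n/(N+1)$, and Proposition 6.3 gives $1+q\ge c\Psi$. This proves the lower bounds in Theorem 4.1. The upper bound follows from Proposition 6.1 and part 1 of Proposition 6.5.

In Theorem 4.2, both $\Psi$ and $\log^2n/N$ tend to infinity, so the remainder in Proposition 6.1 is of lower order. Part 1 follows from Propositions 6.4 and 6.5. Part 2 follows from Propositions 6.3 and 6.5, letting $\delta\downarrow0$ after $n\to\infty$. ∎

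## 7 Conclusion

Under the conditions of Section 3, the constant gap of the dynamic fluid policy can be retained with order $\log^2n$ updates, and no policy retains it with a smaller order. Theorem 4.1 gives the loss for every smaller budget. We have not determined the leading constant for adaptive timing when $N=O(\log n)$, and we have not treated slack resources or singular fluid Hessians.

## A Preliminaries and Proof of Proposition 6.1

### A.1 The Score Loss of a Single Rule

Choose $r$ so that the closed ball of radius $2r$ about $\rho$ lies in $\mathcal U$ and $-\nabla^2\phi\succeq cI$ on it.

**Lemma A.1.** *Let $\|x-\rho\|<r$. Let $f$ have mean consumption $u$ and score loss $\ell$ at $x$. Put $\varepsilon=\ell+\|x-\rho\|^2$ and $\zeta=\|u-\rho\|^2+\|x-\rho\|^2$. Then:*

1. *$\|u-x\|^2\le C\ell$, and hence $\zeta\le C\varepsilon$.*
2. *$\ell\ge\frac12(1-C\zeta^\gamma)\|u-x\|_Q^2$. If $\|u-\rho\|<r$ and $f=f_u$, then also $\ell\le\frac12(1+C\zeta^\gamma)\|u-x\|_Q^2$.*
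3. *$\|\Sigma_f-\Sigma\|\le C\varepsilon^\gamma$.*

*Proof.* We have $\mathbb ES_{f_x}(x)=\phi(x)-\nabla\phi(x)^{\mathrm T}x$ and $\mathbb ER_f\le\phi(u)$. Thus
$$\ell\ge D:=\phi(x)+\nabla\phi(x)^{\mathrm T}(u-x)-\phi(u),$$
with equality when $f=f_u$.

If $\|u-\rho\|\le2r$, Taylor's theorem gives $D\ge c\|u-x\|^2$ and $|D-\frac12\|u-x\|_Q^2|\le C\zeta^\gamma\|u-x\|^2$. If $\|u-\rho\|>2r$, convexity of $D$ along the segment from $x$ to $u$ gives $D\ge cr^2$. Part 1 then follows because $u$ is bounded, and the lower bound in part 2 is trivial for large $C$. This proves parts 1 and 2.

For part 3, let $d=\|B_{f_x}-B_f\|_1$. Split according to whether the realized score difference is at most $\eta d$. Assumption 3.3 gives $\mathbb Ed\le C\eta^\beta+\ell/\eta$ for $0<\eta\le\eta_0$. Optimizing over $\eta$ and using the boundedness of $d$ yields $\mathbb Ed\le C\ell^\gamma$. Since consumption is bounded, $\|\Sigma_f-\Sigma_{f_x}\|\le C\ell^\gamma$.

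Now apply this estimate at the point $\rho$ to the rule $f_x$. Its score loss there is at most $C\|x-\rho\|^2$ by part 2. Hence $\|\Sigma_{f_x}-\Sigma\|\le C\|x-\rho\|^{2\gamma}$, and part 3 follows. ∎

By part 3, there is $c_0>0$ such that $\operatorname{tr}\Sigma_f<\frac12\operatorname{tr}\Sigma$ forces $\varepsilon\ge2c_0$. Decrease $r$ so that $r^2\le c_0$, which preserves the lemma. For $\|x-\rho\|<r$, we then have
$$\operatorname{tr}\Sigma_f<\tfrac12\operatorname{tr}\Sigma\quad\Longrightarrow\quad\ell\ge c_0. \tag{3}$$
Finally, choose $n_0\ge2$ so that, whenever $h>n_0$ and $\|x_h-\rho\|<r$, all coordinates of $c_h$ are at least $\bar b$ and $\|x_{h-1}-x_h\|\le r$.

### A.2 The Trajectory of an Arbitrary Policy

Let $\mathbb E_h$ denote expectation given the history and the posted rule just before $\theta_h$ is drawn. The indicator $I_h=\mathbb 1\{h>\tau\}$ is known at that time. Let $\hat R_h$ and $Y_h$ be the realized reward and consumption. Write $u_h,\Sigma_h,\varepsilon_h,\zeta_h$ for the quantities in Lemma A.1 for the posted rule at $x_h$.

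**Lemma A.2.** *Every policy satisfies the following.*

1. *$\mathbb E\tau\le C(1+q)$, and $\mathbb E\|x_{h\vee\tau}-\rho\|^2\le C(1+q)/h$ for $n_0\le h\le n$.*
2. *$\mathbb E\sum_{h>\tau}\varepsilon_h^\gamma/h\le C(1+q)^\gamma$.*
3. *If $b\ge1$ and $\mathbb E[I_h\|x_h-u_h\|^4]\le(b/h)^2$ for all $h>b$, then $\mathbb E\tau\le Cb$.*

*Proof.* Since $x_{s-1}-x_s=(x_s-Y_s)/(s-1)$, we can write $x_{h\vee\tau}-\rho=W_h+A_h$, where
$$W_h=\sum_{s>h}I_s\frac{u_s-Y_s}{s-1},\qquad A_h=\sum_{s>h}I_s\frac{x_s-u_s}{s-1}.$$
The terms of $W_h$ are martingale differences of size $O(1/s)$. Hence $\mathbb E\|W_h\|^2\le C/h$, and Azuma's inequality gives $\mathbb P(\|W_h\|\ge r/2)\le Ce^{-ch}$.

Let $L=\sum_{s>\tau}\ell_s$. Cauchy–Schwarz and part 1 of Lemma A.1 give $\|A_h\|^2\le CL/h$. This proves the second-moment bound. For $h>n_0$, the event $\tau\ge h$ implies $\|W_h+A_h\|\ge r$, so
$$\mathbb P(\tau\ge h)\le Ce^{-ch}+\mathbb P(\|A_h\|\ge r/2).$$
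The last probability is at most $\mathbb P(CL\ge h)$. Summing over $h$ proves part 1.

Under the hypothesis of part 3, Minkowski's inequality gives $\mathbb E\|A_h\|^4\le C(b/h)^2$ for $h\ge b$. The same sum is then at most $Cb$.

For part 2, Jensen's inequality and part 1 bound the left side by
$$\sum_h\frac{(\mathbb E[I_h\ell_h])^\gamma}{h}+C(1+q)^\gamma\sum_hh^{-1-\gamma}.$$
By Hölder's inequality, the first sum is at most $q^\gamma\big(\sum_hh^{-1/(1-\gamma)}\big)^{1-\gamma}\le Cq^\gamma$. ∎

Part 1 and Jensen's inequality also give
$$\log n-\log\big(C(1+q)\big)\le\mathbb E\sum_{h>\tau}\frac1h\le\log n. \tag{4}$$

### A.3 Proof of Proposition 6.1

In an active period, Taylor expansion of $\phi(x_{h-1})$ about $x_h$ gives
$$h\phi(x_h)-\mathbb E_h\big[\hat R_h+(h-1)\phi(x_{h-1})\big]=\ell_h-\frac{\mathbb E_h[(x_h-Y_h)^{\mathrm T}\nabla^2\phi(x_h)(x_h-Y_h)]}{2(h-1)}+O(h^{-1-\alpha}).$$
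The second-moment matrix of $x_h-Y_h$ is $\Sigma_h+(x_h-u_h)(x_h-u_h)^{\mathrm T}$. It is bounded and, by Lemma A.1, equals $\Sigma+O(\varepsilon_h^\gamma)$. Also $\nabla^2\phi(x_h)=-Q+O(\varepsilon_h^\gamma)$. The right side is therefore
$$\ell_h+\Gamma/h+O\big(\varepsilon_h^\gamma/h+h^{-1-\alpha}\big).$$
Summing over active periods and using (4) and Lemma A.2, we obtain
$$n\phi(\rho)-V_n^\pi=\Gamma\log n+q+T+O\big((1+q)^\gamma\big),\qquad T=\mathbb E\Big[\tau\phi(x_\tau)-\sum_{h\le\tau}\hat R_h\Big].$$
The fluid upper bound gives $T\ge0$. If rewards are nonnegative, then $T\le\bar r\,\mathbb E\tau$.

The function $q-C(1+q)^\gamma$ is bounded below. The dynamic fluid policy has $q=0$ and hence $T=O(1)$. Thus $V_n^{\rm OPT}=n\phi(\rho)-\Gamma\log n+O(1)$, which is the expansion of Chen and Zhang. Subtracting proves the proposition. ∎

## B Proofs of the Lower Bounds

Define $y_h=c_h-hu_h=h(x_h-u_h)$. Suppose a rule $f$ with mean $u$ is posted in period $\sigma$. For $h\le\sigma$, let
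$$Z_{\sigma,h}=\sum_{s=h+1}^{\sigma}\big(u-B_f(\theta_s)\big),$$
where $f$ is applied to every $\theta_s$, whether or not it is still posted. Given the history at posting, this is a sum of $\sigma-h$ bounded, centered, i.i.d. vectors with covariance $\Sigma_f$. If $h$ is active and $f$ has not been replaced, then
$$y_h=y_\sigma+Z_{\sigma,h}. \tag{5}$$

### B.1 Proof of Proposition 6.2

Consider a rule $f$ posted in period $\sigma$, and let $J$ be the set of active periods before it is replaced. We claim that, for every $g\ge2$,
$$\mathbb E_\sigma\sum_{h\in J}\frac1h\le\log g+C+\frac Cg\,\mathbb E_\sigma\sum_{h\in J}\ell_h. \tag{6}$$

*Small variance.* If $\operatorname{tr}\Sigma_f<\frac12\operatorname{tr}\Sigma$, then (3) gives $|J|\le\sum_{h\in J}\ell_h/c_0$. For nonempty $J$,
$$\sum_{h\in J}1/h\le1+\log|J|\le1+\log g+|J|/g,$$
so (6) holds.

*Large variance.* Otherwise some coordinate of $B_f$ has variance at least $\operatorname{tr}\Sigma/(2m)$. The periods $h>\sigma/g$ contribute at most $1+\log g$ to the left side of (6).

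For $h\le\sigma/g$, the sum $Z_{\sigma,h}$ has at least $\sigma/2$ terms. The Berry–Esseen theorem, applied to that coordinate, gives
$$\mathbb P_\sigma\big(\|y_\sigma+Z_{\sigma,h}\|^2\le gh\big)\le C\sqrt{gh/\sigma}.$$
For $h\in J$, Lemma A.1 gives $\|y_h\|^2\le Ch^2\ell_h$. By (5),
$$\frac1h\le\frac{C\ell_h}g+\frac1h\,\mathbb 1\big\{\|y_\sigma+Z_{\sigma,h}\|^2\le gh\big\}.$$
The expectations of the last terms sum to at most $C\sqrt{g/\sigma}\sum_{h\le\sigma/g}h^{-1/2}\le C$. This proves (6).

Sum (6) over the $K+1$ posted rules and use (4):
$$\log n\le(N+1)(\log g+C)+Cq/g+\log\big(C(1+q)\big).$$
Take $g=2+q/(N+2)$, so that $1+q\le(N+2)g$. Then $\log n\le(N+2)(\log g+C)$, which gives $g\ge c\kappa$. ∎

### B.2 Proof of Proposition 6.3

**One-Period Estimates** Fix $w>0$. In an active period, define
$$z_h=\frac{y_h}{\sqrt{wh}},\qquad \xi_h=z_h^{\mathrm T}Mz_h,\qquad \xi_h'=\frac{\|y_h+u_h-Y_h\|_M^2}{wh},\qquad \xi^-_{h-1}=\frac h{h-1}\,\xi_h'.$$
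If no update occurs in period $h-1$, then $\xi_{h-1}=\xi^-_{h-1}$. Put $p_h=4z_h^{\mathrm T}M\Sigma Mz_h$.

Suppose that $wh\ge1$ and that $\xi_h$ is at most a fixed constant. We have
$$\xi_h'-\xi_h=\frac{2z_h^{\mathrm T}M(u_h-Y_h)}{\sqrt{wh}}+\frac{\|u_h-Y_h\|_M^2}{wh}.$$
Lemma A.1 and (2) therefore give
$$\begin{aligned}
wh\,\mathbb E_h[\xi_h'-\xi_h]&=t+O(\varepsilon_h^\gamma),\\
wh\,\mathbb E_h[(\xi_h'-\xi_h)^2]&=p_h+O\big(\varepsilon_h^\gamma+(wh)^{-1/2}\big),\\
(h/w)\,\ell_h&\ge2t\xi_h+p_h-C\varepsilon_h^\gamma .
\end{aligned} \tag{7}$$
If the posted rule is $f_{u_h}$ with $\|u_h-\rho\|<r$, the last line is an equality up to $O(\varepsilon_h^\gamma)$.

**The Potential** Let $\psi(\xi)=1-(\max\{1-\xi,0\})^2$ for $\xi\ge0$. This function is nondecreasing and takes values in $[0,1]$. We claim that, in every active period with $wh\ge1$,
$$\ell_h+w^2\,\mathbb E_h\big[\psi(\xi^-_{h-1})-\psi(\xi_h)\big]\ge\frac wh\Big(2t-C\varepsilon_h^\gamma-C(wh)^{-1/2}\Big). \tag{8}$$
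By monotonicity, it suffices to prove this with $\xi_h'$ in place of $\xi_{h-1}^-$.

First suppose that $\xi_h$ exceeds a sufficiently large constant. Then $\sqrt{\xi_h'}\ge\sqrt{\xi_h}-C\ge1$, so $\psi(\xi_h')=\psi(\xi_h)$. Lemma A.1 gives $\ell_h\ge c\,\xi_hw/h\ge2tw/h$, and (8) holds.

Otherwise (7) applies. Since $\psi'$ is $2$-Lipschitz,
$$\psi(\xi_h')-\psi(\xi_h)\ge2\max\{1-\xi_h,0\}(\xi_h'-\xi_h)-(\xi_h'-\xi_h)^2 .$$
After taking expectations and adding $\ell_h$, the terms $p_h$ cancel. The main term left is $2t(w/h)(\xi_h+\max\{1-\xi_h,0\})\ge2tw/h$. This proves (8).

**Summation** Let $H=\lceil1/w\rceil$, and sum (8) over $h>\tau\vee H$. The differences of $\psi$ telescope except at updates, so their sum is at most $K+1$. Using (4), Lemma A.2, and $\sum_{h>H}(wh)^{-1/2}/h\le C$, we obtain
$$q+w^2(N+1)\ge2tw\log n-Cw\log(2+1/w)-Cw(1+q)^\gamma .$$
Choose $w=t\log n/(N+1)\le tb$. The last two terms are then $O((1+q)^\gamma)$, with a constant depending on $b$. Moreover, $2tw\log n-w^2(N+1)=\Lambda\log^2n/(N+1)$. ∎

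### B.3 Proof of Proposition 6.4

Treat period $n$ as a calendar date. Let $\sigma(h)$ be the smallest date that is at least $h$, and put $k(h)=\sigma(h)-h$. We may assume $q\le\Gamma\Psi$. Fix a small $\delta>0$ and let $H=\lceil(1+q)/\delta^2\rceil$. Then $H\le C_\delta(N+2)\kappa$.

**The Loss in One Period** Fix $h>H$ with $k=k(h)>H$. Let $f$ be the rule posted at $\sigma=\sigma(h)$, and write $Z=Z_{\sigma,h}$. Some deterministic period $s\in[h,\sigma]$ satisfies $\mathbb E[I_s\ell_s]\le q/k\le\delta^2$. Define
$$\mathcal E=\{h>\tau,\ \varepsilon_s\le\delta,\ \|x_h-\rho\|^2\le\delta\}.$$
Lemma A.2 and Markov's inequality give $\mathbb P(\mathcal E^c)\le C\delta$.

The same rule is posted at $s$ and at $h$. On $\mathcal E$, Lemma A.1 at period $s$ therefore gives $\|\Sigma_f-\Sigma\|\le C\delta^\gamma$ and $\zeta_h\le C\delta$. By (5) and part 2 of that lemma,
$$\mathbb E[I_h\ell_h]\ge\frac{1-C\delta^\gamma}{2h^2}\,\mathbb E\big[\mathbb 1_{\mathcal E}\|y_\sigma+Z\|_Q^2\big].$$

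Let $p=\mathbb P_\sigma(\mathcal E)$. Since $Z$ is conditionally centered,
$$\|\mathbb E_\sigma[\mathbb 1_{\mathcal E}Z]\|_Q^2=\|\mathbb E_\sigma[(\mathbb 1_{\mathcal E}-p)Z]\|_Q^2\le Cp(1-p)k.$$
Completing the square in $y_\sigma$ gives
$$\mathbb E_\sigma\big[\mathbb 1_{\mathcal E}(\|y_\sigma\|_Q^2+2y_\sigma^{\mathrm T}QZ)\big]\ge-C(1-p)k,$$
and the right side has expectation at least $-C\delta k$.

The event $\mathcal E'=\{\|\Sigma_f-\Sigma\|\le C\delta^\gamma\}$ contains $\mathcal E$ and is known at $\sigma$. Since $\mathbb E\|Z\|^4\le Ck^2$,
$$\mathbb E[\mathbb 1_{\mathcal E}\|Z\|_Q^2]\ge\mathbb E[\mathbb 1_{\mathcal E'}\|Z\|_Q^2]-C\delta^{1/2}k\ge(2\Gamma-C\delta^\gamma)k.$$
Together, these bounds give $\mathbb E[I_h\ell_h]\ge(\Gamma-C\delta^\gamma)k(h)/h^2$.

**Summation** The periods $h>H$ with $k(h)\le H$ contribute at most $1$ to $\sum_hk(h)/h^2$. Comparing this sum with an integral, and using $H\ge\delta^{-2}$, we get
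$$q\ge(\Gamma-C\delta^\gamma)\int_H^n\frac{\sigma(\lceil s\rceil)-s}{s^2}\,\mathrm ds-C.$$
The dates cut $(H,n]$ into at most $N+1$ intervals. The integral over an interval $(\sigma',\sigma]$ equals $\omega(\log(\sigma/\sigma'))$. Since $\omega$ is convex and $\omega(0)=0$, the whole integral is at least $(N+1)\,\omega\big(\log(n/H)/(N+1)\big)$.

The bound on $H$ gives $\log(n/H)/(N+1)\ge v-\eta$, where $\eta=\log(C_\delta(N+2))/(N+1)$. In the stated regime, $\eta\to0$ and $\eta/v\to0$. In particular, $H<n$ for large $n$. Finally, $\omega'(v)=\omega(v)+v\le(1+2/v)\,\omega(v)$, so convexity gives
$$\omega(v-\eta)\ge(1-\eta-2\eta/v)\,\omega(v).$$
Thus $q\ge(\Gamma-C\delta^\gamma)(1-o(1))\Psi-C$. Since $\Psi\to\infty$ and $\delta$ is arbitrary, the proposition follows. ∎

## C Proof of Proposition 6.5

For both policies, suppose that $h$ is active and that the last re-solve was in period $\sigma$. Then the posted rule is $f_{x_\sigma}$, $u_h=x_\sigma$, and $y_h=Z_{\sigma,h}$. Lemma A.1 gives $\ell_h\le C\min\{1,\|y_h\|^2/h^2\}$.

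### C.1 The Geometric Policy

Define $\sigma(h)$ and $k(h)$ as in Appendix B.3. If $\kappa^i<h\le\kappa^{i+1}$ with $1\le i\le N+1$, then $k(h)\le\kappa^{i+1}-h\le\kappa h$.

The function $(\kappa^{i+1}-s)/s^2$ decreases on this interval. Its integral there is $\omega(v)$, and its value at the left end is $(\kappa-1)\kappa^{-i}$. Since $\sum_{i\ge1}(\kappa-1)\kappa^{-i}=1$,
$$\sum_{\kappa<h\le\kappa^{j+1}}\frac{k(h)}{h^2}\le j\,\omega(v)+1,\qquad j\le N+1. \tag{9}$$

We have $\mathbb E[I_h\|y_h\|^4]\le Ck(h)^2$. Hence $\mathbb E[I_h\ell_h]\le C\min\{1,k(h)/h^2\}$, and (9) gives $q\le C(\kappa+\Psi+1)$. Part 3 of Lemma A.2 applies with $b=C\kappa$, so $\mathbb E\tau\le C\kappa$. Since $\kappa\le C(1+\Psi/(N+2))$, this proves the uniform bound. It also shows that $\kappa$ and $\mathbb E\tau$ are $o(\Psi)$ in the asymptotic regime.

For the leading constant, write $\sigma=\sigma(h)$ and $Z=Z_{\sigma,h}$. Here $\varepsilon_\sigma=\|x_\sigma-\rho\|^2$. Lemma A.2 gives $\mathbb E[I_\sigma\varepsilon_\sigma]+\mathbb E[I_h\zeta_h]\le C(1+q)/h$. Lemma A.1, Cauchy–Schwarz, and Jensen's inequality (with $2\gamma\le1$) then give
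$$\mathbb E[I_h\ell_h]\le\frac{\mathbb E[I_\sigma\|Z\|_Q^2]+C\,\mathbb E[I_h\zeta_h^\gamma\|Z\|^2]}{2h^2}\le\Big(\Gamma+C\Big(\frac{1+q}h\Big)^\gamma\Big)\frac{k(h)}{h^2}.$$

Fix $\delta\in(0,1)$ and let $H=(1+q)/\delta\le C_\delta(N+2)\kappa$. Then $j=\lceil(\log H)/v\rceil=o(N)$. By (9), the periods $h\le\max\{H,\kappa\}$ contribute at most $C(\kappa+j\omega(v)+1)=o(\Psi)$ to $q$. The remaining periods contribute at most $(\Gamma+C\delta^\gamma)(\Psi+1)$. Letting $\delta\downarrow0$ proves part 1.

### C.2 The Triggered Policy

In this regime, $w\to0$ and $w\ge c/\log n$. We first analyze the *uncapped* policy, which uses the trigger throughout. Let $q^\circ$ be its expected score loss and $K^\circ$ its number of updates in active periods.

In the notation of Appendix B.2, an update occurs in an active period $h$ exactly when $\xi_h^-\ge1$, and it sets $\xi_h=0$. Thus $\xi_h<1$ and $\ell_h\le Cw/h$ in all active periods. It follows that $q^\circ\le Cw\log n$. By Lemma A.2,
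$$\mathbb E\sum_{h>\tau}\varepsilon_h^\gamma/h=o(\log n). \tag{10}$$

**The Number of Updates** Since $\xi_n=0$ and each update lowers $\xi$ by at least one,
$$K^\circ\le\sum_{h>\tau}(\xi^-_{h-1}-\xi_h).$$
The $h$-th term has conditional mean
$$\frac{\xi_h}{h-1}+\frac{\operatorname{tr}(M\Sigma_h)}{w(h-1)}\le\frac{t+w+C\varepsilon_h^\gamma}{w(h-1)}$$
and conditional variance at most $C/(wh)+C/(wh)^2$.

Recall that $t\log n/w=(1-2\delta)N$. By (10), the conditional means sum to at most $(1-2\delta)N$ plus a nonnegative variable of expectation $o(N)$. The conditional variances sum to at most $C(\log n/w+w^{-2})=o(N^2)$. Markov's and Chebyshev's inequalities therefore give, for large $n$,
$$\mathbb EK^\circ\le N,\qquad\mathbb P(K^\circ\ge N_1)=o(1). \tag{11}$$

**The Score Loss** Let $H=\lceil\log^2n\rceil$, so that $wH\to\infty$. The periods $h\le H$ contribute at most $Cw\log H=o(w\log n)$.

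For active $h>H$, use the function $\chi(\xi)=\xi^2-\xi$. We have $\chi(\xi^-_{h-1})=\chi(\xi_h')+O(1/h)$ and
$$\chi(\xi_h')-\chi(\xi_h)=(2\xi_h-1)(\xi_h'-\xi_h)+(\xi_h'-\xi_h)^2.$$
The equality case of (7) gives
$$\ell_h=w^2\,\mathbb E_h\big[\chi(\xi^-_{h-1})-\chi(\xi_h)\big]+\frac wh\Big(t+O\big(\varepsilon_h^\gamma+(wH)^{-1/2}+w\big)\Big).$$

Now $\chi(0)=0$, $\chi\le0$ on $[0,1]$, and $\xi^-_{h-1}\le1+C(wH)^{-1/2}$. The differences of $\chi$ over $h>\tau\vee H$ therefore sum to at most $C(K^\circ+1)(wH)^{-1/2}$. Using (10), (11), and $w^2N=O(w\log n)$, we conclude that
$$q^\circ\le(1+o(1))\,tw\log n=(1+o(1))\frac{\Lambda\log^2n}{(1-2\delta)N}.$$

**Enforcing the Budget** The triggered policy belongs to $\Pi_N$ by construction. It agrees with the uncapped policy through the $N_1$-th update. By (11), that update occurs in an active period with probability $o(1)$.

Condition on the history at this update. The subsequent re-solving dates are then deterministic. The age of the price in period $h$ is at most the quantity $k(h)$ for the calendar with budget $N-N_1$. The moment bounds of Appendix C.1 thus apply conditionally, and the later periods add at most
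$$o(1)\cdot C\big(1+\Psi(n,N-N_1)\big)=o(\log^2n/N)$$
to the score loss. This proves the bound on $q$.

Finally, in active periods before the switch, $\|x_h-u_h\|^2\le Cw/h$. After the switch, $k(h)\le h$ for $h>2$, because the ratio of the new calendar tends to one. Hence $\mathbb E[I_h\|x_h-u_h\|^4]\le C/h^2$ for $h>2$. Part 3 of Lemma A.2 gives $\mathbb E\tau=O(1)$. ∎
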